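# A Short Proof for Active Learning Beyond Realizability via Offline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In online active learning, a learner sees unlabeled points one at a time and pays for each label it requests. Regression-based algorithms decide what to request by fitting a model of the conditional label probability, and are usually analyzed assuming that the model class contains the truth.

Aiyer, Ganju, Sridharan, and Sriraman replace this assumption, for convex classes, with a condition on the sign and margin of the best-in-class model. Their analysis rests on a uniform comparison of empirical and population norms and on offset Rademacher bounds for least squares.

We prove the guarantee for their algorithm without either tool. A counting argument controls the query region, and a volume argument shows that the best-in-class model is never discarded. The only tail bound needed is Markov's inequality. We also give a self-contained proof of the authors' later version of the theorem, which allows many classes, general noise, and any offline regression oracle.

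## 1 Introduction

Reducing classification to regression replaces the zero-one loss with one that can be optimized efficiently. In active learning, the reduction also supplies a query rule: keep the functions close to the current fit, and request a label only where they disagree.

Aiyer et al. [1] show how to use this rule without realizability. The statement of their main result, Theorem 3.1, is a placeholder, although the surrounding text fixes the algorithm, the assumptions, and the quantities to be bounded. A finished and more general statement appears in their later paper [7]. We treat the first version in Sections 2–4 and the second in Section 5.

The argument of [1] moves repeatedly between the sample and the population. A population risk bound is transferred to the sample to show that the best-in-class function survives. The surviving functions are then transferred back, so that the disagreement coefficient can be applied. The algorithm itself, however, measures only distances on the sample. This suggests a question: *can the analysis stay on the sample as well?*

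It can, because of two observations.

1. The disagreement coefficient is a supremum over distributions, so it applies to the empirical distribution. There it bounds the *number* of uncertain sample points, and symmetry turns this count into a bound for new points. This replaces the norm comparison, the control of random sample sizes, and the recursion across epochs (Lemmas 4.1, 4.2, and 4.4–4.6 of [1]).
2. A convex class of pseudo-dimension $d$ lies in a $d$-dimensional affine space. Averaging over the class then bounds the empirical error of least squares directly. This replaces the excess risk bound and its transfer to the sample (Lemmas 2.11, 4.3, and 4.7 of [1]).

### 1.1 Related Work

Regression-based active learning under realizability is studied in [10, 18], and the algorithm of [1] adapts that of [18]. The analysis in [1] imports localized Rademacher bounds from [3, 16] and offset Rademacher bounds from [12]. The later paper [7] also lists [12] and [18] among its essential ingredients. Our step-by-step comparison is with [1]; for [7] we rely on its main text. No result of these papers is used in our proofs.

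Our tools come from elsewhere. Leave-one-out and compression arguments are established ways to bound disagreement regions in noiseless classification (see [8]), and Zhivotovskiy [17] uses the moment method for stable compression schemes. The volume argument is Blum and Kalai's analysis [2] of Cover's universal portfolio [4]. Portfolio arguments have been used to build confidence sets in [11, 15]. Section 5 uses boosting to obtain short descriptions of functions, as in [6, 9, 14], together with classical symmetrization. Our contribution is to show that these elementary devices suffice for the theorems of [1, 7].

## 2 Learning Framework

| Symbol | Meaning |
|---|---|
| $n_m=2^{m-1}$ | length of epoch $m\in[M]$ |
| $T=2^M-1$ | number of rounds |
| $N$ | number of labels queried |
| $\mathcal X_m$ | region queried in epoch $m$ |
| $\tilde f_m$ | best-in-class function on $\mathcal X_m$ |
| $\hat f_{m+1},\ \mathcal F_{m+1}$ | fit and confidence set built from epoch $m$ |
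| $\lVert g\rVert_m^2$ | sum of $\lvert g(x_t)\rvert^2$ over the queried rounds of epoch $m$ |

Table 1: **Notation.**

### 2.1 Problem Setting

Pairs $(x_t,y_t)\in\mathcal X\times\{0,1\}$ are drawn i.i.d. from $\mathcal D$. The learner sees $x_t$ and decides whether to query $y_t$. We write $P$ for the marginal on $\mathcal X$ and $\eta(x)=\mathbb E[y\mid x]$.

A function $f:\mathcal X\to[0,1]$ induces the classifier $h_f=\mathbb 1\{f\ge 1/2\}$. The excess risk $\mathcal E(h)$ is the error of $h$ minus that of the Bayes classifier $h_\eta$, so $\mathcal E(h)\le P(h\ne h_\eta)$. As in [1], we take minima to be attained and all sets and selections to be measurable. Logarithms are natural.

### 2.2 Reducing Classification to Regression

The learner has a class $\mathcal F$ of functions $\mathcal X\to[0,1]$. For $C\subseteq\mathcal X$, let $f_C$ minimize $\mathbb E[\mathbb 1\{x\in C\}(f(x)-y)^2]$ over $\mathcal F$. The assumptions are those of [1].

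**Assumption 2.1 (Convexity).** *$\mathcal F$ is convex and has pseudo-dimension at most $d$, where $1\le d<\infty$.*

**Assumption 2.2 (Massart noise, [13]).** *For some $\gamma>0$, $|\eta(x)-1/2|\ge\gamma$ almost surely.*

**Assumption 2.3 (Expressivity).** *There is $\alpha\in(0,1]$ such that, for every $C$ and almost every $x\in C$,*
$$h_{f_C}(x)=h_\eta(x)\qquad\text{and}\qquad |f_C(x)-\tfrac12|\ge\alpha\,|\eta(x)-\tfrac12|.$$

The bounds involve the value function disagreement coefficient.

**Definition 2.4 ([5, 7, 18]).** *For $\rho>0$, let $\theta(\rho)$ be the least $\theta\ge1$ such that, for every distribution $\mu$ on $\mathcal X$, every $f_0\in\mathcal F$, every $s\ge\rho$, and every $\varepsilon>0$,*
$$\mu\Big(x:\ \sup\big\{|f(x)-f_0(x)|: f\in\mathcal F,\ \mathbb E_\mu|f-f_0|^2\le\varepsilon^2\big\}\ge s\Big)\le\frac{\theta\,\varepsilon^2}{s^2}.$$

The supremum over $\mu$ is part of the definition in [7, 18]. We use weak inequalities because Assumption 2.2 permits equality. Our $\theta(\rho)$ is at most the version with strict inequalities at any scale below $\rho$.

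## 3 Agnostic Selective Sampling

**Offline Regression Oracle:** Until Section 5, the oracle returns a least-squares fit in $\mathcal F$, with ties broken arbitrarily.

### 3.1 Algorithm Overview

The algorithm of [1] runs in epochs of doubling length. After each epoch it refits over the whole class, and it permanently labels the points on which all functions near the fit agree. Epoch $0$ is empty and $\mathcal X_0=\mathcal X$.

> **Algorithm 1** ([1], with radius $B$). For $m=1,\dots,M+1$:
>
> 1. Fit $\hat f_m$ to the queried data of epoch $m-1$.
> 2. Set $\mathcal F_m=\{f\in\mathcal F:\|f-\hat f_m\|_{m-1}^2\le B\}$.
> 3. Set $\mathcal X_m=\{x\in\mathcal X_{m-1}:\inf_{f\in\mathcal F_m}f(x)\le\frac12\le\sup_{f\in\mathcal F_m}f(x)\}$.
> 4. If $m\le M$, observe $n_m$ new inputs and query those in $\mathcal X_m$.
>
> Return $\hat h$, equal to $h_{\hat f_m}$ on each $\mathcal X_{m-1}\setminus\mathcal X_m$ and to $1$ on $\mathcal X_{M+1}$.

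### 3.2 Overview of Algorithm Analysis

Let $\tilde f_m=f_{\mathcal X_m}$. Lemma 4.3 shows that $\tilde f_m\in\mathcal F_{m+1}$ with high probability. A point of $\mathcal X_m$ then falls into one of two cases.

- **Case 1: (It leaves the query region.)** It receives the label of $\tilde f_m$, which is the Bayes label.
- **Case 2: (It stays.)** Functions close to $\tilde f_m$ on the sample must be far from $\tilde f_m$ at this point. Thus, for $\rho=\alpha\gamma$, the point lies in
$$U_m(\rho)=\Big\{x\in\mathcal X_m:\ \sup\big\{|f(x)-\tilde f_m(x)|: f\in\mathcal F,\ \|f-\tilde f_m\|_m^2\le4B\big\}\ge\rho\Big\}.$$
This set does not depend on the labels of epoch $m$. Lemma 4.1 shows that it is small.

### 3.3 Analysis

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold. Let $\delta\in(0,1)$, $r=\lceil\log(2M/\delta)\rceil$, $\theta=\theta(\alpha\gamma)$, and $B\ge4(dM+r+1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
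$$\mathcal E(\hat h)\le P(\mathcal X_{M+1})\le\frac{28\,\theta B}{\alpha^2\gamma^2\,T}\qquad\text{and}\qquad N\le\frac{31\,\theta BM}{\alpha^2\gamma^2}.$$

With the smallest permitted $B$, excess risk $\epsilon$ is therefore reached with
$$T=\tilde O\Big(\frac{\theta\,(d+\log(1/\delta))}{\alpha^2\gamma^2\epsilon}\Big)\ \text{ rounds and }\ N=O\Big(\frac{\theta\,(d\log T+\log(1/\delta))\log T}{\alpha^2\gamma^2}\Big)\ \text{ labels.}$$

*Proof.* Write $U_m=U_m(\alpha\gamma)$ and $R=\theta(4B+r)/(\alpha\gamma)^2\le5\theta B/(\alpha\gamma)^2$. By Lemmas 4.1 and 4.3, each of the following $2M$ events fails with probability at most $e^{-r}$, so all hold with probability at least $1-\delta$:

- $\tilde f_m\in\mathcal F_{m+1}$, for $1\le m\le M$;
- at most $6R+r$ inputs of epoch $m+1$ lie in $U_m$, for $1\le m<M$;
- $P(U_M)\le eR/n_M$.

Also $\tilde f_0\in\mathcal F_1=\mathcal F$.

If $x\in\mathcal X_m\setminus\mathcal X_{m+1}$, all of $\mathcal F_{m+1}$ classifies $x$ alike, so $\hat h(x)=h_{\tilde f_m}(x)$. This equals $h_\eta(x)$ almost surely, by Assumption 2.3. Hence $\mathcal E(\hat h)\le P(\mathcal X_{M+1})$.

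For almost every $x\in\mathcal X_{m+1}$, step 3 and Assumptions 2.2–2.3 give
$$\sup_{f\in\mathcal F_{m+1}}|f(x)-\tilde f_m(x)|\ge|\tfrac12-\tilde f_m(x)|\ge\alpha\gamma.$$
Every $f\in\mathcal F_{m+1}$ has $\|f-\tilde f_m\|_m\le2\sqrt B$ by the triangle inequality. So $\mathcal X_{m+1}\subseteq U_m$ up to a null set, which later inputs almost surely avoid. It follows that $P(\mathcal X_{M+1})\le eR/n_M\le 2eR/T$ and $N\le1+(M-1)(6R+r)$. These imply the stated bounds. ∎

## 4 Intermediate Lemmas

When treating epoch $m$, we condition on the earlier epochs. This fixes $\mathcal X_m$ and $\tilde f_m$, while the $n=n_m$ examples of the epoch remain i.i.d. from $\mathcal D$. We number them $1,\dots,n$.

### 4.1 Concentration Lemma

Let $b$ bound $|f(x)-f'(x)|$ for all $f,f'\in\mathcal F$ and all $x$. For Theorem 3.1, take $b=1$. The next lemma uses nothing else about $\mathcal F$, and it applies equally to vector-valued functions.

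**Lemma 4.1.** *Let $\rho>0$, let $r\ge1$ be an integer, and put $R=\theta(\rho)(4B+rb^2)/\rho^2$ and $U=U_m(\rho)$. Then*
$$\mathbb E\big[P(U)^r\big]\le(R/n)^r.\tag{1}$$
*Consequently, each of the following holds with probability at least $1-e^{-r}$:*

*(a) $P(U)\le eR/n$;*

*(b) at most $6R+r$ inputs of epoch $m+1$ lie in $U$.*

*Proof.* Draw $r$ extra inputs $x_{n+1},\dots,x_{n+r}$ from $P$. The left side of (1) is the probability that all of them lie in $U$. Call an index $i\le n+r$ *marked* if $x_i\in\mathcal X_m$ and $\sup_f|f(x_i)-\tilde f_m(x_i)|\ge\rho$, where $f$ ranges over the members of $\mathcal F$ with
$$\sum_{j\le n+r:\ x_j\in\mathcal X_m}|f(x_j)-\tilde f_m(x_j)|^2\le4B+rb^2.$$
The extra inputs add at most $rb^2$ to this sum, so every extra input that lies in $U$ is marked.

At most $R$ indices are marked. Indeed, suppose that $k\ge1$ of the $n+r$ inputs lie in $\mathcal X_m$. Apply Definition 2.4 to their empirical distribution, with $\varepsilon^2=(4B+rb^2)/k$. It says that the marked fraction of them is at most $R/k$.

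There are at least $n^r$ ordered $r$-tuples of distinct indices, and at most $R^r$ of them are entirely marked. The marking rule is symmetric in the inputs, so all tuples have the same probability of being entirely marked. This probability is at most $(R/n)^r$, which proves (1).

Markov's inequality gives (a). For (b), epoch $m+1$ has $2n$ fresh inputs. By (1), the expected number of ordered $r$-tuples of distinct rounds whose inputs all lie in $U$ is at most $(2R)^r$. If (b) fails, there are more than $(6R)^r$ such tuples. This has probability at most $3^{-r}$. ∎

### 4.2 Other Lemmas

**Lemma 4.2.** *Under Assumption 2.1, the affine hull of $\mathcal F$ has dimension at most $d$.*

*Proof.* Let $f_0,\dots,f_k\in\mathcal F$ be affinely independent. Choose points $z_1,\dots,z_k$ for which the matrix $(f_i(z_j)-f_0(z_j))_{i,j\in[k]}$ is invertible. The convex set $\{(f(z_j))_{j\in[k]}:f\in\mathcal F\}\subseteq\mathbb R^k$ then contains a nondegenerate simplex, so it has an interior point. It meets all $2^k$ open orthants around that point. Thus $z_1,\dots,z_k$ are pseudo-shattered, and $k\le d$. ∎

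**Lemma 4.3.** *Under Assumption 2.1, with probability at least $1-e^{-r}$,*
$$\|\hat f_{m+1}-\tilde f_m\|_m^2\le4\big(d\log(n+1)+r+1\big).$$
*In particular, $\tilde f_m\in\mathcal F_{m+1}$ on this event whenever $B\ge4(dM+r+1)$.*

*Proof.* Write $\hat f=\hat f_{m+1}$, $\tilde f=\tilde f_m$, and $\Delta=\|\hat f-\tilde f\|_m^2$. Define
$$u_t(f)=\tfrac12\,\mathbb 1\{x_t\in\mathcal X_m\}\,\big(y_t-\tilde f(x_t)\big)\big(f(x_t)-\tilde f(x_t)\big),\qquad Z(f)=\prod_{t=1}^n\big(1+u_t(f)\big).$$
Each $u_t$ is affine in $f$ and takes values in $[-\frac12,\frac12]$.

First-order optimality of $\hat f$ over the convex set $\mathcal F$ gives $\sum(y_t-\hat f(x_t))(\hat f(x_t)-\tilde f(x_t))\ge0$, where the sum is over queried rounds. Hence $\sum_tu_t(\hat f)\ge\Delta/2$. Also $\sum_tu_t(\hat f)^2\le\Delta/4$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$Z(\hat f)\ge e^{\Delta/4}.$$

First-order optimality of $\tilde f$ gives $\mathbb E\,u_t(f)\le0$ for each fixed $f$, so $\mathbb E\,Z(f)\le1$ by independence. By Lemma 4.2, $\mathcal F$ is a bounded convex set of dimension at most $d$. Let $\pi$ be the uniform distribution on it. By Markov's inequality, $\int Z\,d\pi\le e^r$ with probability at least $1-e^{-r}$.

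Finally, shrink $\mathcal F$ toward $\hat f$. The set $\frac n{n+1}\hat f+\frac1{n+1}\mathcal F\subseteq\mathcal F$ has $\pi$-measure at least $(n+1)^{-d}$. Each factor of $Z$ is affine and nonnegative, so on this set it is at least $\frac n{n+1}$ times its value at $\hat f$. Since $(\frac n{n+1})^n\ge1/e$,
$$e^r\ge\int Z\,d\pi\ge(n+1)^{-d}\,e^{-1}\,e^{\Delta/4}.$$
Taking logarithms proves the lemma. ∎

The proof of Theorem 3.1 is now complete.

**Remark 4.4 (The rate displayed in [1]).** Lemma 4.5 of [1] displays a query probability of order $B\sqrt\theta/(\alpha\gamma T)$. Its derivation uses a bound on a squared norm as a bound on the norm. That rate is false, even for the excess risk, and the label bound in [7] has the same powers of $\theta$ and $\alpha\gamma$ as ours.

To see the failure, let $P$ be uniform on $d$ points, $\mathcal F=[0,1]^d$, and $y\equiv0$. Then $\alpha=1$, $\gamma=\frac12$, and $\theta\le d$. A point leaves the query region only after appearing more than $4B$ times in one epoch. Thus $\mathcal E(\hat h)\ge\frac12$ whenever $T\le2dB$. At $T\asymp dB$, the displayed rate is $O(d^{-1/2})$, whereas the risk bound of Theorem 3.1 is tight up to a constant.

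The single power of $\gamma$ is attainable for the excess risk. Almost every point of $\mathcal X_{M+1}$ with $|\eta-\frac12|\in[2^j\gamma,2^{j+1}\gamma)$ lies in $U_M(2^j\alpha\gamma)$ and costs at most $2^{j+2}\gamma$. By (1), the sum $\sum_{j\ge0}2^{j+2}\gamma\,P(U_M(2^j\alpha\gamma))$ has $L^r$ norm at most $8\gamma R/n_M$. Markov's inequality then gives $\mathcal E(\hat h)=O(\theta B/(\alpha^2\gamma T))$.

## 5 Multi-Class Learning with an Arbitrary Oracle

We now drop Assumptions 2.1–2.3 and prove the version in [7]. Lemma 4.1 applies unchanged. Only Lemma 4.3 needs a substitute, because the class may be infinite-dimensional and the oracle need not minimize anything.

### 5.1 Problem Setting

Labels lie in $[K]$, and $\eta(x)$ is the vector of label probabilities. The class $\mathcal F$ is a convex set of maps $\mathcal X\to\mathbb R^K$, and $|\cdot|$ is the Euclidean norm. The loss is $\Phi(v)-v[y]$, with link $\phi=\nabla\Phi$. On the values taken by $\mathcal F$, the link is $L$-Lipschitz, its values are probability vectors, and
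$$\Phi(v)\ge\Phi(w)+\langle\phi(w),v-w\rangle+\tfrac\beta2|v-w|^2.\tag{2}$$
Adding (2) to its mirror image gives $\beta|v-w|\le|\phi(v)-\phi(w)|\le\sqrt2$, so we may take $b\le\sqrt2/\beta$. By (2) and first-order optimality, under any distribution with best-in-class function $f_0$,
$$\text{the excess surrogate risk of } f\in\mathcal F \text{ is at least } \tfrac\beta2\,\mathbb E|f-f_0|^2.\tag{3}$$

The oracle is a map from samples to $\mathcal F$. Given $k$ i.i.d. examples from any distribution, its output has excess surrogate risk over $\mathcal F$ at most $\mathsf{comp}(\delta',k)/k$, with probability at least $1-\delta'$.

Let $h_f(x)=\arg\max_c\phi(f(x))[c]$ and $\mathsf{gap}(v,c)=\max_{c'}v[c']-v[c]$, so that $\mathcal E(h)=\mathbb E\,\mathsf{gap}(\eta(x),h(x))$. The *margin* at $x$ is the difference between the two largest entries of $\eta(x)$. Let $p(\gamma)$ be the probability that the margin is at most $\gamma$. As before, $f_C$ minimizes the surrogate risk on $C$.

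**Assumption 5.1 ([7]).** *There is a nondecreasing $\psi:[0,1]\to[0,1]$ such that, for every $C$, almost every $x\in C$, and every label $c$,*
$$\mathsf{gap}(\phi(f_C(x)),c)\ge\psi(\mathsf{gap}(\eta(x),c)).$$

The algorithm of [7] is Algorithm 1 with this oracle, started from $\mathcal X_1=\mathcal X$. A point stays in the query region when two members of the new confidence set classify it differently. On $\mathcal X_{M+1}$, the output is $h_{\hat f_{M+1}}$.

### 5.2 Analysis

Let $c_0$ be a sufficiently large absolute constant, and set
$$r=\lceil\log(5M/\delta)\rceil,\qquad\kappa=\max_{k\le T}\mathsf{comp}(e^{-r},k),\qquad\Lambda=\kappa/\beta+rb^2,\qquad B\ge c_0\Lambda\log^2(2T)\log(2KT).$$

**Theorem 5.2.** *Under Assumption 5.1, with probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le\inf_{\gamma\in(0,1)}\Big\{\frac{16L^2\Lambda}{T}\sup_{a\in(\gamma,1]}\frac a{\psi(a)^2}+\gamma\,p(\gamma)\Big\},$$
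$$N\le\inf_{\gamma\in(0,1)}\Big\{\frac{60L^2BM}{\psi(\gamma)^2}\,\theta\Big(\frac{\psi(\gamma)}{\sqrt2L}\Big)+2T\,p(\gamma)\Big\}+3Mr.$$
*Terms with a zero denominator are read as $+\infty$.*

With the smallest permitted $B$, these are the two bounds of [7], up to logarithmic factors (including $\log K$) and constants of the loss. Two such constants are placed differently. We keep the factor $\sqrt2L$ that converts probabilities to scores inside $\theta$. Our risk bound also has $L^2$ where [7] prints $L$; for the squared and logistic losses, $L\le1$.

We use the elementary Chernoff bounds. If $V$ is a sum of independent $[0,1]$-valued variables, each of
$$V\le2\,\mathbb EV+r,\qquad\mathbb EV\le2V+2r\tag{4}$$
holds with probability at least $1-e^{-r}$. They follow from Markov's inequality, since $\mathbb Ee^{V}\le e^{2\mathbb EV}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$.

*Proof.* Assume the conclusions of Lemma 5.3 below in every epoch. They fail with total probability at most $4Me^{-r}$.

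The label $h_f(x)$ maximizes $\phi(f(x))$, so its gap under $\phi(\tilde f_m(x))$ is at most $\sqrt2\,|\phi(f(x))-\phi(\tilde f_m(x))|$. Assumption 5.1 therefore gives, for almost every $x\in\mathcal X_m$ and all $f\in\mathcal F$,
$$\psi\big(\mathsf{gap}(\eta(x),h_f(x))\big)\le\sqrt2L\,|f(x)-\tilde f_m(x)|.\tag{5}$$

*Excess risk.* Fix $\gamma$ for which $A=\sup_{a\in(\gamma,1]}a/\psi(a)^2$ is finite. A gap in $(0,\gamma]$ can occur only where the margin is at most $\gamma$, so such gaps contribute at most $\gamma p(\gamma)$. By (5), a larger gap incurred by $h_f$ is at most $2L^2A|f(x)-\tilde f_m(x)|^2$.

On $\mathcal X_m\setminus\mathcal X_{m+1}$ we have $\hat h=h_{\tilde f_m}$, and this last bound is zero. On $\mathcal X_{M+1}\subseteq\mathcal X_M$, take $f=\hat f_{M+1}$ and $m=M$. By Lemma 5.3, the contribution is at most $8L^2A\Lambda/n_M\le16L^2A\Lambda/T$.

*Labels.* Fix $\gamma$ attaining the deterministic infimum to within $1$, and put $\rho=\psi(\gamma)/(\sqrt2L)$. By (4), at most $2Tp(\gamma)+r$ inputs have margin at most $\gamma$.

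At any other $x\in\mathcal X_{m+1}$, two members of $\mathcal F_{m+1}$ disagree, so one of them incurs a gap larger than $\gamma$. By (5) and the triangle inequality, $x\in U_m(\rho)$ almost surely. Lemma 4.1(b) allows at most $6R+r$ such inputs in each epoch after the first, where $R\le10L^2B\,\theta(\rho)/\psi(\gamma)^2$. Summing gives the label bound. These $M$ further events bring the failure probability to at most $5Me^{-r}\le\delta$. ∎

### 5.3 Oracle Lemmas

Condition on the earlier epochs, and write $n=n_m$ and
$$a_f(x)=\mathbb 1\{x\in\mathcal X_m\}\,|f(x)-\tilde f_m(x)|.$$
Let $S=(x_t)_{t\le n}$ be the inputs of epoch $m$, and let $S'=(x'_t)_{t\le n}$ be an independent copy used only in the analysis. Sums and counts over $S$ and $S'$ include multiplicity.

**Lemma 5.3.** *With probability at least $1-4e^{-r}$, we have $n\,\mathbb E_P\,a_{\hat f_{m+1}}^2\le4\Lambda$ and $\tilde f_m\in\mathcal F_{m+1}$.*

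*Proof.* We may assume $P(\mathcal X_m)>0$. Put $a=a_{\hat f_{m+1}}$ and $\sigma^2=\mathbb E_P[a^2\mid\mathcal X_m]\le b^2$. Given their number $k$, the queried examples are i.i.d. from $\mathcal D$ conditioned on $\mathcal X_m$. The oracle guarantee and (3) give $k\sigma^2\le2\kappa/\beta$, which is trivial if $k=0$. By (4), $nP(\mathcal X_m)\le2k+2r$. Hence
$$n\,\mathbb E_Pa^2\le(2k+2r)\sigma^2\le4\Lambda.$$
Applying (4) to $a^2/b^2$ on $S'$ gives $\sum_{S'}a^2\le9\Lambda$. Lemma 5.4 then gives $\|\hat f_{m+1}-\tilde f_m\|_m^2=\sum_Sa^2\le B$. We used four events, each failing with probability at most $e^{-r}$. ∎

The last lemma is needed only because the algorithm measures distances on the points used for fitting. If it measured them on fresh unlabeled points, $B=9\Lambda$ would suffice and the proof would end here.

**Lemma 5.4.** *With probability at least $1-e^{-r}$, every $f\in\mathcal F$ satisfies*
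$$\sum_Sa_f^2\le144\sum_{S'}a_f^2+O\big(\Lambda\log^2(2n)\log(2Kn)\big),$$
*where the implied constant is absolute.*

*Proof.* Condition on the unordered pairs $\{x_t,x_t'\}$, and let $\Omega$ be the set of their points. Independent fair coins decide which member of each pair belongs to $S$. Consider the scales $s=b2^{-j}$, $j\ge1$, with $s^2\ge16\Lambda/n$. Since $\Lambda\ge b^2$, there are at most $\log_2n$ of them.

*The oracle approximates every $f$.* Fix a scale $s$ and put $k=\lceil16\Lambda/s^2\rceil\le n$. Let $G$ be the set of oracle outputs on samples in $(\Omega\times[K])^k$, so $|G|\le(2Kn)^k$. Given $f\in\mathcal F$, say that $g$ *misses* $x$ if $|g(x)-f(x)|>s$.

For any distribution $\mu$ on $\Omega$, draw $x\sim\mu$ and $y\sim\phi(f(x))$. By (2), $f$ is best in class for these data. By the oracle guarantee and (3), some $g\in G$ has $\mathbb E_\mu|g-f|^2\le2\Lambda/k\le s^2/8$. This $g$ misses a set of $\mu$-measure at most $1/8$.

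Choose $g_1,\dots,g_J$ in this way, with $J=\lceil3\log(2n)\rceil$, each time weighting a point by $9$ raised to its number of misses so far. The total weight at most doubles at each step, so it ends at no more than $2n\,2^J<9^{J/2}$. Every point is therefore missed fewer than $J/2$ times. The set
$$W=\{x\in\Omega: a_{g_i}(x)>2s\text{ for more than half of the } i\}$$
thus satisfies $\{a_f>3s\}\subseteq W\subseteq\{a_f>s\}$ on $\Omega$. As $f$ varies, these sets belong to a family of size at most $(2Kn)^{kJ}$ that does not depend on the coins.

*A union bound.* For fixed $W$,
$$\mathbb E\exp\big(\tfrac12|W\cap S|-\tfrac32|W\cap S'|\big)\le1,$$
since each pair contributes a factor $1$, $e^{-1}$, or $(e^{1/2}+e^{-3/2})/2<1$. So with probability at least $1-e^{-r}$, at every scale and for every $W$ in its family,
$$|W\cap S|\le3|W\cap S'|+2\big(kJ\log(2Kn)+\log n+r\big).$$
Since $s^2k\le17\Lambda$ and $s^2r\le\Lambda$, it follows that for all $f$ and $s$,
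$$\sum_Ss^2\,\mathbb 1\{a_f>3s\}\le3\sum_{S'}s^2\,\mathbb 1\{a_f>s\}+O\big(\Lambda\log(2n)\log(2Kn)\big).\tag{6}$$

*Summing over scales.* Every $a\in[0,b]$ satisfies
$$a^2\le\frac{576\Lambda}n+36\sum_ss^2\,\mathbb 1\{a>3s\}\qquad\text{and}\qquad\sum_ss^2\,\mathbb 1\{a>s\}\le\tfrac43a^2.$$
For the first inequality, if $a^2>576\Lambda/n$ then some scale has $3s<a\le6s$. The second is a geometric series. Summing (6) over $s$ and applying both inequalities proves the lemma. ∎
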